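\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\true}{\ensuremath{\mathbf{true}}}
\newcommand{\GRep}{\mathcal{G}\!\mathit{Rep}}
\newcommand{\Rota}[3]{\mathit{Rota}(\mathit{#1},\mathit{#2},\mathit{#3})}

\begin{document}

\title{A Short Proof of Hardness for Globally-Optimal\\
Repair Checking and Consistent Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A repair of an inconsistent database is globally optimal if no group of its
facts can be consistently traded for facts of higher priority. Staworko,
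Chomicki, and Marcinkowski showed that, for a fixed set of four functional
dependencies and a fixed atomic query, recognizing such repairs is coNP-hard
and deciding whether the query holds in all of them is $\Pi_2^p$-hard. We
derive both bounds from one elementary lemma. Our reduction simplifies one
that Kimelfeld, Livshits, and Peterfreund designed for a related problem. It
has two kinds of facts, literals and clauses, and one priority rule: a literal
is preferred to the clauses that contain it. Two functional dependencies on a
ternary relation suffice, and the priority is transitive.
\end{abstract}

\section{Introduction}

Data that violate their integrity constraints can often be corrected in many
ways, and nothing in the constraints says which correction is right. Arenas,
Bertossi, and Chomicki~\cite{ABC99} therefore proposed to consider all minimal
corrections, called \emph{repairs}, and to accept only the query answers on
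which they agree. Staworko, Chomicki, and Marcinkowski~\cite{SCM12} refined
this approach with a \emph{priority} between conflicting facts. Their
\emph{globally-optimal} repairs are those that admit no consistent exchange in
which every outgoing fact is outranked by some incoming fact.

\begin{example}\label{ex:rota}
A hospital keeps the relation $\Rota{Version}{Day}{Doctor}$. Only one version
of the rota may be in force, and only one doctor is on call each day:
\[
\varnothing\rightarrow\mathit{Version}
\qquad\text{and}\qquad
\mathit{Day}\rightarrow\mathit{Doctor}.
\]
The instance with the facts
\begin{align*}
f_1&=\Rota{old}{Mon}{Ann}, & g_1&=\Rota{new}{Mon}{Eve},\\
f_2&=\Rota{old}{Tue}{Bob}, & g_2&=\Rota{new}{Mon}{Tom}
\end{align*}
has the repairs $\{f_1,f_2\}$, $\{g_1\}$, and $\{g_2\}$. Let $g_1$ be
preferred to $f_1$, and $g_2$ to $f_2$. Bringing either new fact into
$\{f_1,f_2\}$ expels both old ones. To outrank both we would need $g_1$ and
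$g_2$, which conflict. Hence $\{f_1,f_2\}$ is globally optimal, for the same
reason that $x\land\neg x$ is unsatisfiable.
\end{example}

The main complexity theorem of~\cite[Section~4]{SCM12} states that there are
four functional dependencies and an atomic query for which globally-optimal
repair checking is coNP-hard and consistent query answering over
globally-optimal repairs is $\Pi_2^p$-hard. The simplest earlier route to the
$\Pi_2^p$ bound that we know of is a reduction of Kimelfeld, Livshits, and
Peterfreund~\cite{KLP16}, devised for testing whether the globally-optimal
repair is unique. It arranges the facts in three layers.

We show that two layers are enough, as in Example~\ref{ex:rota}. One holds
clauses and the other holds literals. The priority is the membership relation,
so that the definition of an exchange becomes the definition of a satisfying
valuation. The query is the literal $\true$. The theorem and the basic gadgets
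are due to~\cite{SCM12,KLP16}. This paper contributes:
\begin{itemize}
\item A reduction with a single priority rule, in which optimality has to be
  examined for only one kind of repair.
\item A proof of both lower bounds from one lemma, using nothing about global
  optimality beyond its definition.
\item As a by-product, both bounds for two functional dependencies on a
  ternary relation and priorities without chains $f\succ g\succ h$.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:pref} give the definitions, and
Section~\ref{sec:global} gives the proof. Section~\ref{sec:related} compares
it with the earlier ones and traces the origin of its ingredients.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Integrity constraints and repairs}

We need only one relation name $R$, with a fixed list of attributes. A
\emph{fact} has the form $R(t)$ for a tuple $t$ of constants, and an
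\emph{instance} is a finite set of facts. The constants include the integers.
The \emph{atomic queries} we use are facts, and such a query is true in the
instances that contain it.

A \emph{functional dependency} (FD) has the form $S\rightarrow T$, where $S$
and $T$ are sets of attributes. Two facts \emph{conflict} w.r.t.\ a set $F$ of
FDs if they agree on $S$ but not on $T$ for some $S\rightarrow T$ in $F$. An
instance is \emph{consistent} if no two of its facts conflict.

\begin{definition}[Repair]
The \emph{repairs} of an instance $I$ w.r.t.\ $F$ are the inclusion-maximal
consistent subsets of $I$.
\end{definition}

\subsection{Complexity classes}

Hardness refers to polynomial-time many-one reductions. Our proof relies on
two classical results only. Unsatisfiability of CNF formulas is
coNP-complete~\cite{Co71}, and validity of closed quantified Boolean formulas
$\forall\bar x.\,\exists\bar y.\,\Phi$ with $\Phi$ in CNF is
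$\Pi_2^p$-complete~\cite{St76,Wr76}.

\section{Conflict resolution preferences}\label{sec:pref}

The notions in this section come from~\cite{SCM12}. Fix an instance $I$ and a
set $F$ of FDs.

\begin{definition}[Priority]
A \emph{priority} is an acyclic binary relation $\succ$ on $I$ that relates
only conflicting facts. We read $g\succ f$ as ``$g$ is preferred to $f$''.
\end{definition}

\begin{definition}[Globally-optimal repair]
An \emph{improvement} of a repair $I'$ is a pair $(X,Y)$ with
$\varnothing\neq X\subseteq I'$ and $Y\subseteq I\setminus I'$ such that
$(I'\setminus X)\cup Y$ is consistent and
\begin{equation}\tag{$*$}\label{eq:improve}
\forall f\in X.\ \exists g\in Y.\ g\succ f.
\end{equation}
A repair with no improvement is \emph{globally optimal}. We write
$\GRep(I,F,{\succ})$ for the set of these repairs.
\end{definition}

We measure data complexity, so $F$ and the query $Q$ are fixed.
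\emph{$\mathcal{G}$-preferred repair checking} and
\emph{$\mathcal{G}$-preferred consistent query answering} are the membership
problems for
\begin{align*}
\mathcal{B}^{\mathcal{G}}_{F}
 &=\{(I,{\succ},I') : I'\in\GRep(I,F,{\succ})\},\\
\mathcal{D}^{\mathcal{G}}_{F,Q}
 &=\{(I,{\succ}) : \text{$Q$ is true in every $I'\in\GRep(I,F,{\succ})$}\}.
\end{align*}

\section{Globally-optimal repairs}\label{sec:global}

We first recall the upper bounds. Repairs and improvements can be verified in
polynomial time, so failing to be a globally-optimal repair is an NP property.
To refute a query, one guesses a subset of $I$ in which it is false and asks
an NP oracle whether that subset is a globally-optimal repair.

\begin{proposition}[\cite{SCM12}]
For every set $F$ of FDs and every atomic query $Q$, the set
$\mathcal{B}^{\mathcal{G}}_{F}$ is in coNP and the set
$\mathcal{D}^{\mathcal{G}}_{F,Q}$ is in $\Pi_2^p$.
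\end{proposition}

We now prove the matching lower bounds.

\begin{theorem}\label{thm:main}
Over the schema $R(A,B,C)$, let
$F=\{\varnothing\rightarrow A,\ B\rightarrow C\}$ and $Q=R(0,0,0)$. Then
$\mathcal{B}^{\mathcal{G}}_{F}$ is coNP-hard and
$\mathcal{D}^{\mathcal{G}}_{F,Q}$ is $\Pi_2^p$-hard. Both bounds hold even for
priorities with no chain $f\succ g\succ h$, and hence for transitive
priorities.
\end{theorem}

\begin{proof}
Take a formula
\[
\Psi=\forall x_1,\ldots,x_n.\ \exists x_{n+1},\ldots,x_m.\ \Phi,
\qquad
\Phi=c_{n+1}\land\ldots\land c_s,
\]
whose clauses we number from $n+1$. We write the literals $x_i$ and $\neg x_i$
as the integers $i$ and $-i$, let the literal $0$ stand for $\true$, and view
clauses as sets of literals. For $-n\leq k\leq n$ we let $c_k$ be the unit
clause $\{k\}$.

The instance $I$ consists of the \emph{literal facts} and the \emph{clause
facts}
\[
v_\ell=R(0,|\ell|,\ell)\quad(-m\leq\ell\leq m),
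\qquad
d_k=R(1,|k|,k)\quad(-n\leq k\leq s),
\]
so that $Q=v_0$. The priority consists of the pairs
\[
v_\ell\succ d_k\quad\text{with }\ell\in c_k.
\]
Every literal fact conflicts with every clause fact. The only other conflicts
are the pairs $\{v_i,v_{-i}\}$ for $1\leq i\leq m$ and $\{d_i,d_{-i}\}$ for
$1\leq i\leq n$. Since $\succ$ leads only from literal facts to clause facts,
it is a priority with no chain $f\succ g\succ h$. The construction takes
polynomial time and is illustrated in Figure~\ref{fig:reduction}.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=1.7,yscale=1.7,>=latex]
\node (v0) at (0,1) {$v_0$};
\node (w1) at (1,1) {$v_{-1}$};
\node (v1) at (2,1) {$v_1$};
\node (v2) at (3,1) {$v_2$};
\node (w2) at (4,1) {$v_{-2}$};
\node (d0) at (0,0) {$d_0$};
\node (e1) at (1,0) {$d_{-1}$};
\node (d1) at (2,0) {$d_1$};
\node (d2) at (3,0) {$d_2$};
\node (d3) at (4,0) {$d_3$};
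\draw (w1) -- (v1);
\draw (v2) -- (w2);
\draw (e1) -- (d1);
\draw[->] (v0) -- (d0);
\draw[->] (w1) -- (e1);
\draw[->] (v1) -- (d1);
\draw[->] (v1) -- (d2);
\draw[->] (v1) -- (d3);
\draw[->] (v2) -- (d2);
\draw[->] (w2) -- (d3);
\draw[dotted,rounded corners] (-0.35,0.8) rectangle (4.35,1.2);
\draw[dotted,rounded corners] (-0.35,-0.2) rectangle (4.35,0.2);
\end{tikzpicture}
\caption{\label{fig:reduction}The instance for
$\forall x_1.\,\exists x_2.\,(x_1\lor x_2)\land(x_1\lor\neg x_2)$. Arrows show
the priority, and lines show conflicts within a row. Facts in different rows
always conflict. The repair $\{d_0,d_{-1},d_2,d_3\}$ is globally optimal.}
\end{figure}

For a valuation $U$ of $x_1,\ldots,x_n$, let
\[
I_U=\{d_k : -n\leq k\leq n,\ U\models c_k\}\cup\{d_{n+1},\ldots,d_s\}.
\]
These are the maximal consistent sets of clause facts. Each is a repair,
because it contains $d_0$ and so admits no literal fact. Conversely, a repair
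that omits $v_0$ must contain a fact conflicting with $v_0$, that is, a clause
fact, and then it contains only clause facts. Thus \emph{the repairs in which
$Q$ is false are exactly the sets $I_U$}.

\begin{lemma}\label{lem:key}
$I_U$ has an improvement if and only if $U$ extends to a valuation satisfying
$\Phi$.
\end{lemma}

\begin{proof}
By the definition of $I_U$, a valuation $V$ of $x_1,\ldots,x_m$ extends $U$
and satisfies $\Phi$ exactly when it satisfies every $c_k$ with $d_k\in I_U$.

For the \emph{if} part, take such a $V$ and let $Y=\{v_\ell:V\models\ell\}$.
This set is consistent and disjoint from $I_U$. Every $c_k$ with $d_k\in I_U$
contains a literal true under $V$, so $(I_U,Y)$ is an improvement.

For the \emph{only if} part, take an improvement $(X,Y)$. As $X$ is nonempty,
\eqref{eq:improve} puts a literal fact in $Y$. That fact conflicts with all of
$I_U$, so $X=I_U$. As $Y$ is consistent, some valuation $V$ satisfies every
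$\ell$ with $v_\ell\in Y$. By~\eqref{eq:improve}, $V$ satisfies every $c_k$
with $d_k\in I_U$.
\end{proof}

Now $Q$ is true in all globally-optimal repairs if and only if every $I_U$ has
an improvement. By Lemma~\ref{lem:key}, this holds if and only if $\Psi$ is
valid. Hence $\mathcal{D}^{\mathcal{G}}_{F,Q}$ is $\Pi_2^p$-hard.

For $n=0$, the lemma says that $\{d_0,\ldots,d_s\}$ is a globally-optimal
repair if and only if $\Phi$ is unsatisfiable. Hence
$\mathcal{B}^{\mathcal{G}}_{F}$ is coNP-hard.
\end{proof}

Adding constant columns gives the theorem of~\cite{SCM12} with its original
schema, dependencies, and query. It also shows that the empty left-hand side
in $F$ is only a convenience.

\begin{corollary}\label{cor:four}
Over $R(A_1,B_1,\ldots,A_4,B_4)$, with the four FDs $A_j\rightarrow B_j$ and
the atomic query $R(0,\ldots,0)$, $\mathcal{G}$-preferred repair checking is
coNP-hard and $\mathcal{G}$-preferred consistent query answering is
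$\Pi_2^p$-hard.
\end{corollary}

\begin{proof}
Rename each fact $R(a,b,c)$ above to $R(0,a,b,c,0,0,0,0)$. Then
$A_1\rightarrow B_1$ acts as $\varnothing\rightarrow A$, the FD
$A_2\rightarrow B_2$ acts as $B\rightarrow C$, and the other two FDs are never
violated. The conflicts are unchanged, and so are the repairs and their
improvements.
\end{proof}

\section{Related work}\label{sec:related}

We discuss only lower bounds for globally-optimal repairs.

In~\cite{SCM12}, Staworko et al.\ prove Corollary~\ref{cor:four}; its
$\Pi_2^p$ part goes back to~\cite{SC05}. We take four ideas from their proof:
an FD that splits the facts into two sides, the preference of literals over
clauses, a query fact that marks one side, and the use of $n=0$ for repair
checking. They place the universal literals on the side of the clauses, where
the two compete. Some repairs then encode only partial valuations and must be
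eliminated by a separate lemma. Their argument also uses a domination relation
on repairs and a proof of its acyclicity. None of these steps is needed here.

In~\cite[Theorem~7.2 and Appendix~C.1]{KLP16}, Kimelfeld et al.\ prove that
uniqueness of the globally-optimal repair is $\Pi_2^p$-complete for the two
FDs of Theorem~\ref{thm:main}. This is the closest earlier work. Our two
layers are in essence the lower two of theirs, including the second copy of
each universal literal, which we read as a unit clause. Their third layer is a
fact $f_0$ that conflicts with all other facts and is preferred to the literal
facts. They show that $\{f_0\}$ is the only globally-optimal repair exactly
when the formula is valid, which also makes the query $f_0$ hard to answer.
That statement concerns three kinds of repairs: $\{f_0\}$ must be optimal, the
repairs made of literals must never be, and the optimality of the remaining
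ones must depend on the formula.

We remove the third layer and put the query among the literals. The first kind
of repair then disappears. The second kind satisfies the query, so its
optimality is irrelevant. What remains is Lemma~\ref{lem:key}, which settles
repair checking as well. The change also strengthens the conclusion, since the
priority becomes transitive. No reduction to uniqueness can achieve this
unless $\mathrm{P}=\mathrm{NP}$, because uniqueness is decidable in polynomial
time for transitive priorities~\cite{KLP16}.

In~\cite{FKK15}, Fagin et al.\ classify globally-optimal repair checking under
FDs. It is in PTIME if the FDs of each relation are equivalent to one FD or to
two keys, and it is coNP-complete otherwise. The coNP-hardness for our two FDs
and unrestricted priorities is a case of this dichotomy, which our proof does
not use. Its tractable side shows that Theorem~\ref{thm:main} cannot hold with
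a single FD unless $\mathrm{P}=\mathrm{NP}$.

In~\cite{BB20}, Bienvenu and Bourgaux obtain the analogous bounds for DL-Lite
knowledge bases. They extend them to transitive priorities and report that
this complicates the proofs. For FDs, it is remarked in~\cite{SCM12}, without
details, that the reductions can be adapted to transitive priorities.

\section{Conclusions and future work}\label{sec:concl}

When literals are preferred to the clauses that contain them, a repair made of
clauses is globally optimal exactly when it is unsatisfiable. This gives the
coNP bound, and letting the repair choose between opposite unit clauses gives
the $\Pi_2^p$ bound. Figure~\ref{fig:summary} compares the three reductions.

\begin{figure}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{SCM12} & \cite{KLP16}, query $f_0$ & Theorem~\ref{thm:main}\\
\hline\hline
Attributes & 8 & 3 & 3\\
\hline
Functional dependencies & 4 & 2 & 2\\
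\hline
Facts in a longest priority chain & 3 & 3 & 2\\
\hline
Kinds of repairs falsifying the query & 2 & 2 & 1\\
\hline
Transitive priority & no & no & yes\\
\hline
\end{tabular}
\caption{\label{fig:summary}Comparison of the reductions.}
\end{figure}

Our argument depends on a single incoming fact expelling a whole repair. It
would be interesting to find equally short proofs for the other hard cases
of~\cite{FKK15}, such as three keys, where one fact can expel only a bounded
number of others.

\end{document}
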